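# WHEN BATCH SCHEDULES CAN BE CERTIFIED: A CONVEX NOISE CLOCK FOR GAUSSIAN LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Integer batch sizes defeat monomial certificates even in the simplest regression problem. Run SGD on noiseless isotropic Gaussian least squares in dimension $d$, with step size $1/d$, $20d$ updates and $30d$ samples. For large $d$, one monomial in the batch sizes misses the optimal risk by a factor above $2.3$, and $e^{2d}$ monomials still miss it by a factor above $1.5$.

We show that this loss comes from indexing a schedule by its updates. When a schedule is indexed by accumulated noise, the log-risk of the associated flow is convex and the integer budget relaxes to a nearly exact polytope. Suppose the second moments have diagonal mean dynamics and a nonnegative noise matrix, both of per-step size at most $\delta$. Then $O(1+\delta^{-1/2}\log(B/N))$ tangents give a lower bound for all integer schedules with $N$ updates and $B$ samples, and an integer schedule with at most $\lceil e^{16\delta}B\rceil$ samples reaches that bound.

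For Gaussian least squares with covariance $\Sigma$, smallest allowed batch $\ell$, and a constant step satisfying $\eta\lambda_{\max}\le1/2$ and $\eta\operatorname{tr}\Sigma\le2\ell$, one can take $\delta\le48\ell\lambda_{\max}/\operatorname{tr}\Sigma$. At fixed $\ell$, the overhead therefore vanishes as the effective rank grows, uniformly in the horizon, spectrum, target and label noise. We extend the method to jointly chosen small step sizes and batch sizes under several costs. For any nonsingular Gaussian covariance and a constant step with $\eta\lambda_{\max}\le1/4$, a separate argument certifies every tolerance in quasi-polynomial time.

## 1 INTRODUCTION

On a quadratic loss, the risk $J(m)$ of SGD is a nonnegative polynomial in the reciprocal batch sizes $1/m_k$. Anonymous (2026) determined the best lower bound $L_{\rm fam}$ that one globally valid monomial can prove on the integer schedules. That paper showed that the log-ratio between the optimum and $L_{\rm fam}$ can grow linearly with the number of updates, and concluded that a richer family is needed. Its proposed enlargement takes more tangents and works over an enumerated domain. Proposition 5.2 below shows that exponentially many such tangents can be necessary.

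This leaves the question behind that work open: *is there a small, checkable certificate that nearly matches the best integer schedule?* We construct one for high-dimensional Gaussian least squares and for the wider class of fine modal interfaces defined in Section 2.

**The clock thesis.** An update with batch $m$ advances time by $1$ and injects noise $1/m$. The usual coordinates record noise per unit of time. We record time per unit of noise, with three consequences.

1. **Convexity.** In these coordinates the batch size multiplies only the diagonal mean dynamics, so the log-risk of the flow is convex. The cost of interleaving integer batches is convex in the same coordinates (Theorem 3.1).
2. **Near-exactness.** For a $\delta$-fine interface, a short list of tangents certifies a value that an integer schedule reaches after the budget is multiplied by $e^{16\delta}$ and rounded up (Theorem 4.1). This is our main result. The factor does not depend on the horizon or the dimension.
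3. **A vanishing gap for SGD.** For Gaussian data of large effective rank, the step-size condition needed for stability at a fixed smallest batch forces $\delta$ to be small (Theorem 5.1). The monomial gap persists in the same limit (Proposition 5.2).

**Why this matters.** In this regime a search over exponentially many integer schedules reduces, up to a vanishing sample overhead, to convex programming and a scan over one scalar. The bounds hold for the exact discrete risk, including all interactions between noise injected at different updates. They assume no power law and no shape for the schedule.

**Scope.** Schedules are fixed in advance, samples are independent, and the moment recursion is known. Sections 2–5 use one step size and a common lower limit on the batches. Section 6 treats joint step-size and batch choices when steps are small, and arbitrary spectra at quasi-polynomial cost. Computation is in exact real arithmetic. Program sizes are polynomial in the numerical value of the budget, as in Anonymous (2026).

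**Relation to prior work.** Perko (2023) derives optimal batch schedules by continuous-time control and lists dimension one and fractional batches as limitations. Bordelon & Mori (2026), J. Wang et al. (2026) and Li et al. (2026) optimize continuous or approximate loss models. Chen et al. (2026) round a square-root allocation in their experiments, and Y. Wang et al. (2026) give integer schedules that attain optimal orders. We know of no earlier polynomial-size certificate with vanishing overhead for the exact integer problem.

Several tools are borrowed. Colaneri et al. (2014) proved convexity for positive systems whose control enters only the diagonal. Batch sizes multiply the off-diagonal coupling, so that result does not apply in the original clock. Log-convexity in an overall scale is standard geometric programming (Boyd et al., 2007). Linear interpolation of quantiles is the one-dimensional displacement interpolation of McCann (1997). Time rescaling and cumulative rounding are familiar in mixed-integer control; see Sager et al. (2012) for the latter. Our additions are a clock that makes risk and integer cost convex together, and a rounding argument whose noise overhead does not grow with the horizon.

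## 2 MODAL INTERFACES AND THEIR FLOW

Fix integers $N,\ell\ge1$ and $B\ge N\ell$, and put

$$D_B=\Big\{m\in\mathbb Z^N: m_k\ge\ell,\ \sum_km_k\le B\Big\},\qquad J^*(B)=\min_{m\in D_B}J(m).$$

All matrix inequalities are entrywise. A *modal interface* is a positive function of real $m>0$ of the form

$$J(m)=c^\top T(m_N)\cdots T(m_1)v,\qquad T(b)=e^{-\Lambda}(I+G/b), \tag{2.1}$$

where $\Lambda$ is real and diagonal and $G,c,v$ are nonnegative. For $\delta>0$, the interface is *$\delta$-fine* if

$$\max_i\Lambda_{ii}-\min_i\Lambda_{ii}\le\delta,\qquad G^2\le\delta\ell\,G. \tag{2.2}$$

We assume (2.2) throughout Sections 2–4. The scalar process $A\prod_k(1+\gamma/m_k)$ of Anonymous (2026) is $\gamma/\ell$-fine.

For a piecewise constant *noise profile* $u:[0,N]\to[0,\infty)$, define

$$\dot y=(-\Lambda+u(t)G)y,\qquad y(0)=v,\qquad \Phi(u)=c^\top y(N).$$

This flow preserves nonnegativity. We identify a vector in $\mathbb R^N$, such as $1/m$, with the profile taking its $k$th value on $(k-1,k]$.

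**Lemma 2.1 (Sandwich).** *For real $m>0$ we have $J(m)\le\Phi(e^{\delta}/m)$. If all $m_k\ge\ell$, then also $\Phi(e^{-2\delta}/m)\le J(m)$.*

*Proof.* For $0\le t\le1$, (2.2) gives $e^{-\delta}G\le e^{t\Lambda}Ge^{-t\Lambda}\le e^\delta G$. Comparing the equations for $e^{t\Lambda}y$ yields, for every constant $x\ge0$,

$$e^{-\Lambda}\exp(e^{-\delta}xG)\le\exp(-\Lambda+xG)\le e^{-\Lambda}\exp(e^{\delta}xG).$$

Always $I+xG\le e^{xG}$. If $x\le1/\ell$, then $(xG)^j\le\delta^{j-1}xG$ for $j\ge1$, so $e^{xG}\le I+e^\delta xG$. Apply these bounds to each update and multiply. □

Call $w:[0,N]\to[0,\infty)$ *regular* if $w(t)\le e^{\delta|t-t'|}w(t')$ for all $t,t'$. Write $u\preceq u'$ if $\int wu\le\int wu'$ for every regular $w$. This relation is transitive and is preserved by positive scaling.

**Lemma 2.2 (Comparison).** *If $u\preceq u'$, then $\Phi(u)\le\Phi(u')$. If $u$ and $u'$ have equal integrals on each interval of a partition of mesh at most one, then $u\preceq e^\delta u'$.*

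*Proof.* Let $u_\alpha=u+\alpha(u'-u)$ for $0\le\alpha\le1$. Let $y\ge0$ be its trajectory, and let $p\ge0$ solve $\dot p=(\Lambda-u_\alpha G)^\top p$ with $p(N)=c$. Then

$$\frac{d}{d\alpha}\Phi(u_\alpha)=\int_0^N(u'-u)\,w,\qquad w=p^\top Gy.$$

The terms containing $u_\alpha$ cancel when $w$ is differentiated:

$$\dot w=p^\top(\Lambda G-G\Lambda)y,\qquad\text{so}\qquad|\dot w|\le\delta w.$$

Thus $w$ is regular for every $\alpha$, and the derivative of $\Phi(u_\alpha)$ is nonnegative. For the second claim, a regular weight varies by a factor at most $e^\delta$ on each interval. □

The lemma reduces comparisons of risks, with all their interactions, to linear inequalities between profiles.

## 3 CONVEXITY IN THE NOISE CLOCK

Set $n=NB$. For a real schedule $m\in[\ell,B]^N$, let $\tau(m)=\sum_k1/m_k$ be its total noise. Cut $[0,N]$ into $n$ consecutive intervals, each carrying mass $\tau(m)/n$ of the profile $1/m$. Their lengths are the *clock coordinates* $s_1(m),\dots,s_n(m)$. They satisfy

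$$\ell\tau/n\le s_i\le B\tau/n\le1.$$

For $(z,s)\in\mathbb R\times\mathbb R^n$, define

$$\psi(z,s)=\log\Big[c^\top\exp\!\big(-s_n\Lambda+\tfrac{e^z}{n}G\big)\cdots\exp\!\big(-s_1\Lambda+\tfrac{e^z}{n}G\big)v\Big].$$

If $s>0$ and $\sum_is_i=N$, let $u_{\tau,s}$ be the profile equal to $\tau/(ns_i)$ on the $i$th interval. For every real $x$,

$$\psi(\log\tau-x,s)=\log\Phi(e^{-x}u_{\tau,s}). \tag{3.1}$$

**The integer cost.** On $(0,1/\ell]$, let $C$ interpolate the values $C(1/b)=b$ linearly:

$$C(u)=\max_{b\in\mathbb Z,\ b\ge\ell}\{2b+1-b(b+1)u\}.$$

This is the mean batch size needed to obtain mean noise $u$ by interleaving integer batches. The function $C$ is convex and decreasing, and $C(u)\ge1/u$. On its $b$th piece, $-uC'(u)/C(u)\le(b+1)/b\le2$. Hence

$$C(e^{-x}u)\le e^{2x}C(u)\qquad(x\ge0). \tag{3.2}$$

Define

$$P_B=\Big\{(\tau,s):\ \sum_is_i=N,\quad \ell\tau\le ns_i\le B\tau,\quad \sum_is_i\,C\Big(\frac{\tau}{ns_i}\Big)\le B\Big\}.$$

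**Theorem 3.1 (Convex clock relaxation).** *For a $\delta$-fine modal interface:*

1. *The function $\psi$ is finite, smooth, jointly convex, and nondecreasing in $z$.*
2. *For every tangent plane $h$ of $\psi$, the clock monomial $H(m)=\exp h(\log\tau(m)-3\delta,\,s(m))$ satisfies $H\le J$ on $[\ell,B]^N$.*
3. *The set $P_B$ is a polytope containing $(\tau(m),s(m))$ for every $m\in D_B$. On it, $N^2/B\le\tau\le N/\ell$ and $0<s_i\le1$.*

*Proof.* (1) Positivity of $J$ implies $c^\top G^jv>0$ for some $j\ge0$. Each factor in $\psi$ dominates a positive multiple of $\exp(e^zG/n)$. The argument of the logarithm is therefore positive, and $\psi$ is finite and smooth. By the Lie product formula, the $i$th factor equals

$$\lim_{r\to\infty}\big[e^{-s_i\Lambda/r}\big(I+e^zG/(nr)\big)\big]^r.$$

At finite $r$, the whole expression is a nonnegative combination of exponentials of linear forms in $(z,s)$, each with a nonnegative coefficient of $z$. Its logarithm is convex and nondecreasing in $z$. Both properties pass to the limit.

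(2) Put $(\tau,s)=(\tau(m),s(m))$. The profile $u_{\tau,s}$ averages $1/m$ on intervals of length at most one. Convexity, (3.1) and the two lemmas give

$$H(m)\le\Phi(e^{-3\delta}u_{\tau,s})\le\Phi(e^{-2\delta}/m)\le J(m).$$

(3) Under the linear constraints defining $P_B$,

$$s_iC\big(\tau/(ns_i)\big)=\max_{\ell\le b\le B}\{(2b+1)s_i-b(b+1)\tau/n\},$$

so $P_B$ is polyhedral. For $m\in D_B$, Jensen's inequality bounds the sum of these terms by $\int_0^NC(1/m)=\sum_km_k\le B$.

Summing $\ell\tau\le ns_i$ gives $\tau\le N/\ell$, and hence $s_i\le1$. Summing $ns_i\le B\tau$ gives $\tau>0$, and hence $s_i>0$. Finally, $C(u)\ge1/u$ gives $B\ge(n/\tau)\sum_is_i^2\ge N^2/\tau$. □

A clock monomial is an ordinary monomial in the variables $\tau,e^{s_1},\dots,e^{s_n}$. Once constructed, it can be reused for any set of schedules with batches in $[\ell,B]$.

Table 1 explains the gain. Alternating batches 1 and 2 produces mean noise $3/4$, which is the noise of a batch of size $4/3$. The two earlier relaxations credit the same budget with less noise than any integer schedule has.

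*Table 1: The largest constant batch each relaxation allows when $\ell=1$ and $B=3N/2$.*

| relaxation | mean of 1 and 2 | effective batch |
|---|---|---|
| real batch sizes | arithmetic | $3/2$ |
| integer log-hull | geometric | $\sqrt2$ |
| noise clock | harmonic | $4/3$ |

## 4 A FEW TANGENTS NEARLY CLOSE THE INTEGER GAP

One mismatch remains: $\psi$ is convex in $\log\tau$, while $P_B$ is convex in $\tau$. We handle it by subdividing this one variable. Let

$$K=1+\Big\lfloor\frac{\log(B/(N\ell))}{\sqrt{8\delta}}\Big\rfloor,\qquad I_j=\frac{N^2}{B}\Big[e^{(j-1)\sqrt{8\delta}},\,e^{j\sqrt{8\delta}}\Big]\quad(1\le j\le K).$$

These intervals cover the range of $\tau$ on $P_B$. Let $\zeta_j$ be the affine function agreeing with $\log$ at the endpoints of $I_j$. Hoeffding's lemma says that $\log\mathbb Ee^X\le\mathbb EX+a^2/8$ when $X$ lies in an interval of length $a$. Applied to a two-point distribution, and combined with concavity of $\log$, it gives

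$$\log\tau-\delta\le\zeta_j(\tau)\le\log\tau\qquad(\tau\in I_j). \tag{4.1}$$

Omitting empty slabs, define the *clock bound* by

$$\log L_{\rm clk}=\min_{1\le j\le K}\ \min_{(\tau,s)\in P_B,\ \tau\in I_j}\psi\big(\zeta_j(\tau)-3\delta,\,s\big). \tag{4.2}$$

Each inner problem is convex. With one auxiliary variable per interval, it has $O(NB)$ variables and $O(NB^2)$ linear constraints.

Write $\chi(m)=-\frac{d}{dx}\log J(e^xm)\big|_{x=0}$. This is the mean degree of the terms of $J$, weighted by their contributions at $m$.

**Theorem 4.1 (Near-exact certificates).** *For a $\delta$-fine modal interface, there are at most $K$ clock monomials $H_j$ such that*

$$L_{\rm clk}\le\min_{m\in D_B}\max_jH_j(m)\le J^*(B).$$

*The bound is tight up to a budget factor $e^{16\delta}$:*

$$\boxed{J^*\big(\lceil e^{16\delta}B\rceil\big)\le L_{\rm clk}\le J^*(B).} \tag{4.3}$$

*At the original budget, some $\widehat m\in D_B$ satisfies*

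$$J(e^{8\delta}\widehat m)\le L_{\rm clk},\qquad \log\frac{J(\widehat m)}{L_{\rm clk}}\le8\delta\,\chi(\widehat m). \tag{4.4}$$

The proof uses the following lemma, proved in Appendix A. Its construction depends on the interface only through $\delta$.

**Lemma 4.2 (Horizon-free rounding).** *For every $\bar u\in(0,1/\ell]^N$ there is an integer schedule $m\ge\ell$ with*

$$\sum_km_k\le\Big\lceil\sum_kC(\bar u_k)\Big\rceil,\qquad 1/m\preceq e^{2\delta}\bar u.$$

*It is obtained from one linear program followed by cumulative rounding.*

*Proof of Theorem 4.1.* Let $(\tau^j,s^j)$ minimize the $j$th inner problem. Let $h_j$ be the tangent plane of $\psi$ at $(\zeta_j(\tau^j)-3\delta,s^j)$, and $H_j$ its clock monomial. First-order optimality gives

$$h_j(\zeta_j(\tau)-3\delta,s)\ge\log L_{\rm clk}$$

throughout that slab. The slope of $h_j$ in $z$ is nonnegative. By (4.1), $H_j(m)\ge L_{\rm clk}$ whenever $m\in D_B$ and $\tau(m)\in I_j$. Theorem 3.1 now gives the first assertion.

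Next let $(\tau,s)$ attain (4.2), and let $\bar u_k$ be the average of $u_{\tau,s}$ on $(k-1,k]$. Then $0<\bar u_k\le1/\ell$, and Jensen's inequality gives $\sum_kC(\bar u_k)\le B$. By (4.1), (3.1) and Lemma 2.2,

$$L_{\rm clk}\ge\Phi(e^{-4\delta}u_{\tau,s})\ge\Phi(e^{-5\delta}\bar u).$$

Apply Lemma 4.2 to $e^{-8\delta}\bar u$. By (3.2), the resulting schedule $\widetilde m$ uses at most $\lceil e^{16\delta}B\rceil$ samples. It satisfies $1/\widetilde m\preceq e^{-6\delta}\bar u$, so

$$J(\widetilde m)\le\Phi(e^\delta/\widetilde m)\le\Phi(e^{-5\delta}\bar u)\le L_{\rm clk}.$$

This proves (4.3).

Applying Lemma 4.2 to $\bar u$ itself gives $\widehat m\in D_B$ with

$$J(e^{8\delta}\widehat m)\le\Phi(e^{-7\delta}/\widehat m)\le\Phi(e^{-5\delta}\bar u)\le L_{\rm clk}.$$

The function $x\mapsto\log J(e^x\widehat m)$ is convex because $J$ has nonnegative coefficients. Its tangent at zero, evaluated at $8\delta$, gives the last inequality in (4.4). □

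**Algorithm 1: Clock certificate and schedule**

1. Solve the $K$ convex programs in (4.2) and keep their tangent planes.
2. Average the best profile over each update.
3. Round it by Lemma 4.2, and return the schedule with the tangents.

**Verification.** A verifier need not trust the optimizer. For each slab it evaluates $\psi$ and its gradient at the supplied point, then minimizes the resulting affine function over the slab by linear programming. The smallest of these values is a lower bound on $\log J^*(B)$, whichever points were supplied.

## 5 THE GAP VANISHES FOR HIGH-DIMENSIONAL GAUSSIAN SGD

Let the features be $x\sim\mathcal N(0,\Sigma)$, where $\Sigma$ has eigenvalues $\lambda_1,\dots,\lambda_d>0$. The labels are $x^\top\theta_*$ plus independent centered noise of variance $\sigma^2\ge0$. Run SGD with step size $\eta$ on half the squared error. The mean squared error $v_j$ along the $j$th eigenvector obeys

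$$v_j^+=(1-\eta\lambda_j)^2v_j+\frac{\eta^2}{m}\big(\lambda_j^2v_j+\lambda_jR\big),\qquad R=\sigma^2+\sum_{i=1}^d\lambda_iv_i \tag{5.1}$$

(Bordelon & Pehlevan, 2022; Bordelon & Mori, 2026, Theorem 1). Let $J$ be the final excess risk $\sum_j\lambda_jv_j$. Assume that the initial value $R_0$ of $R$ is positive, and write $d_{\rm eff}=\operatorname{tr}\Sigma/\lambda_{\max}$ for the effective rank.

Summing (5.1) over $j$ shows that, if $\eta\operatorname{tr}\Sigma>2\ell$, an update with batch $\ell$ never reduces the mean squared distance to $\theta_*$. The hypothesis in part (a) below is therefore necessary for convergence at that batch size.

**Theorem 5.1 (Gaussian least squares).** *Suppose $\eta\lambda_{\max}\le1/2$.*

*(a) If $\eta\operatorname{tr}\Sigma\le2\ell$, then Theorem 4.1 holds for all $N$ and $B\ge N\ell$ with*

$$\delta=24\eta\lambda_{\max}\le48\ell/d_{\rm eff}.$$

*(b) If $\eta\operatorname{tr}\Sigma\le\ell/8$, it holds with $\delta=3\eta\lambda_{\max}$, and the schedule $\widehat m\in D_B$ satisfies*

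$$0\le\log\frac{J(\widehat m)}{L_{\rm clk}}\le24\eta\lambda_{\max}\log_2\frac{2R_0}{J(\widehat m)}.$$

*Proof.* Add the constant coordinate $v_0=\sigma^2$ and set

$$\lambda=(0,\lambda_1,\dots,\lambda_d)^\top,\quad\tilde\lambda=(1,\lambda_1,\dots,\lambda_d)^\top,\quad\Gamma=\operatorname{diag}\lambda,\quad F=\lambda\tilde\lambda^\top+\Gamma^2.$$

Then (5.1) has the form (2.1) with $c=\lambda$, $e^{-\Lambda}=(I-\eta\Gamma)^2$ and $G=\eta^2e^\Lambda F$. Expanding the square gives

$$F^2\le\big(\operatorname{tr}(\Sigma^2)+2\lambda_{\max}^2\big)F\le3\operatorname{tr}(\Sigma^2)\,F. \tag{5.2}$$

Since $\eta\lambda_{\max}\le1/2$, we have $0\le\Lambda_{jj}\le3\eta\lambda_{\max}$ and $e^\Lambda\le4I$. Hence $G^2\le12\eta^2\lambda_{\max}\operatorname{tr}(\Sigma)\,G$. This proves (2.2) in both cases.

For (b), consider (5.1) with real batch sizes at least $\ell/2$. Since $\lambda_jv_j\le R$,

$$v_j^+\le(1-\eta\lambda_j)v_j+4\eta^2\lambda_jR/\ell.$$

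If $R\le2R_0$ at all earlier updates, each $v_j$ exceeds its initial value by at most $8\eta R_0/\ell$. Then $R\le R_0+8\eta R_0\operatorname{tr}(\Sigma)/\ell\le2R_0$ at the current update too. By induction, $J(\widehat m/2)\le2R_0$.

Convexity of $x\mapsto\log J(e^x\widehat m)$ gives $\chi(\widehat m)\le\log_2[J(\widehat m/2)/J(\widehat m)]$. Now apply (4.4). □

With label noise, the last update alone gives $J(\widehat m)\ge\eta^2\lambda_{\max}^2\sigma^2/B$. The risk ratio in (b) then tends to one whenever $\eta\lambda_{\max}\log(2BR_0/\sigma^2)\to0$, with no extra samples.

Monomials in the batch sizes do not share this behavior.

**Proposition 5.2 (Exponential separation).** *Take $\Sigma=I_d$ with $d\ge2$, $\sigma=0$, $\eta=1/d$, $\ell=1$, $N=20d$ and $B=30d$. Put $\Delta=\log(J^*(B)/L_{\rm fam})$. As $d\to\infty$,*

$$\Delta\to20\big(3/4-1/\sqrt2\big)=0.857\ldots$$

*Any family of fewer than $e^{N/8}/(N+1)$ monomials in $m$, each at most $J$ on $[1,2]^N$, leaves a log gap of at least $\Delta/2$. In contrast, $O(\sqrt d)$ clock monomials leave a log gap of $O(1/d)$.*

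*Proof.* Here $J=A\prod_k(1+\gamma/m_k)$ with $\gamma=(d+1)/(d-1)^2$. Set $f(x)=\log(1+\gamma/x)$. By Theorem 5.1 of Anonymous (2026), the schedules with $N/2$ ones and $N/2$ twos are optimal, and

$$\Delta=Ng,\qquad g=\tfrac12\big(f(1)+f(2)\big)-f(\sqrt2)>0.$$

Expanding in $\gamma$ gives the limit.

For a monomial $H\le J$ on $[1,2]^N$, write $\log(J/H)=\sum_kf_k(m_k)$, where $f-f_k$ is affine in $\log m_k$. By redistributing constants we may assume that every $f_k\ge0$ on $[1,2]$. Then

$$f_k(1)+f_k(2)=2g+2f_k(\sqrt2)\ge2g.$$

For uniform $m\in\{1,2\}^N$, the terms $f_k(m_k)$ therefore dominate independent variables in $[0,2g]$ with mean $g$. Hoeffding's inequality gives

$$\Pr[\log(J/H)<Ng/2]\le e^{-N/8}.$$

The schedule is optimal with probability at least $1/(N+1)$. A union bound yields an optimal schedule at which every member of the family loses at least $\Delta/2$.

Finally, the scalar interface is $\gamma$-fine and has $\chi\le N\gamma$. Theorem 4.1 gives $K=O(\sqrt d)$ and a log gap at most $8N\gamma^2=O(1/d)$. □

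## 6 LEARNING-RATE MENUS AND LOW EFFECTIVE RANK

**Joint schedules and several costs.** Keep the Gaussian model, and let each update choose a pair $(\eta,m)$ from a menu. The menu has finitely many step sizes, lying in $[\eta_{\min},\eta_{\max}]$ with $\eta_{\min}>0$. Its batch sizes are positive integers, and it is closed under $(\eta,m)\mapsto(\eta,2m)$. For example, the batches may be restricted to powers of two.

Each choice has $q$ nonnegative costs. The first is $m$, and each at most doubles when $m$ doubles. The update count and a wall-clock cost $\max(1,m/m_0)$ are both allowed. A *plan* is a finite sequence of choices, and $J^*(\mathbf B)$ is the least risk among plans with total costs at most $\mathbf B=(B_1,\dots,B_q)$, where $B_1\ge1$.

**Theorem 6.1 (Joint certificates for small steps).** *Suppose $2(q+34)\sqrt\delta\le1$, and every menu item satisfies $\eta\lambda_{\max}\le\delta$ and $3\eta^2\operatorname{tr}(\Sigma^2)/m\le\delta$. Then $O(1+\delta^{-1/2}\log(B_1\eta_{\max}/\eta_{\min}))$ convex programs give a number $L$ with*

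$$e^{-4\sqrt\delta}\,J^*\big(e^{(3q+74)\sqrt\delta}\,\mathbf B\big)\le L\le J^*(\mathbf B).$$

The proof, in Appendix B, uses the clock $\sum_k\eta_k^2/m_k$.

**Arbitrary spectra.** When the effective rank is bounded, $\eta\lambda_{\max}$ need not be small. We return to one step size and the domain $D_B$. A larger certificate still reaches every tolerance, with no extra samples and no condition on $\operatorname{tr}\Sigma$.

**Theorem 6.2 (Every tolerance).** *In the Gaussian model (5.1), suppose $\eta\lambda_{\max}\le1/4$. For $0<\varepsilon\le1$, a deterministic algorithm finds $\widehat m\in D_B$ and certifies $J(\widehat m)\le e^\varepsilon J^*(B)$ using*

$$\exp\Big(O\Big(\log(2N)\,\log^2\frac{dB}{\varepsilon\eta\lambda_{\min}}\Big)\Big)$$

*arithmetic operations.*

Appendix C shows that the future risk depends on the present state, to high relative accuracy, through only polylogarithmically many spectral moments.

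**Limitations.** Theorem 4.1 requires (2.1) and (2.2). It does not cover general noncommuting moment dynamics, and it improves on the monomial certificate only for small $\delta$. Its constants are not optimized. Clock monomials are proved valid on a box, which is a smaller set than the positive orthant. When $\eta\lambda_{\max}$ is of constant order, we reach arbitrary tolerance only in quasi-polynomial time. Data-dependent schedules and nonlinear losses are not treated, and we report no experiments.

## A PROOF OF THE ROUNDING LEMMA

Cumulative rounding carries fractions of a sample between neighboring updates. This can be costly when one sample has very different effects at the two updates. We first modify the profile so that its marginal prices vary slowly.

**Smoothing the prices.** Minimize $\sum_kC(u_k)$ over matrices $X\ge0$ subject to

$$\sum_kX_{ik}=\bar u_i,\qquad u_k=\sum_ie^{-\delta|i-k|}X_{ik}\le1/\ell.$$

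The diagonal choice is feasible, and $C(u)\to\infty$ as $u\to0$. So a minimizer exists, has $u>0$, and satisfies $\sum_kC(u_k)\le\sum_kC(\bar u_k)$. This bound leaves finitely many relevant pieces of $C$, so the problem is a linear program.

For a regular weight $w$, the numbers $w_k=\int_{k-1}^kw$ satisfy $w_k\le e^{\delta|i-k|}w_i$. It follows that $u\preceq\bar u$.

Let $a_k^-$ and $a_k^+$ be the absolute values of the left and right slopes of $C$ at $u_k$, with $a_k^+=0$ when $u_k=1/\ell$. We claim that

$$a_k^+\le e^{\delta|j-k|}a_j^-\qquad\text{for all }j,k. \tag{A.1}$$

This is immediate if $j=k$ or $u_k=1/\ell$. Otherwise choose $i$ with $X_{ij}>0$ and move a small amount from $X_{ij}$ to $X_{ik}$. If $u_j$ falls by $x$, the triangle inequality shows that $u_k$ rises by at least $e^{-\delta|j-k|}x$. The move is feasible and cannot lower the cost, which proves (A.1).

Define the prices $\pi_k=\min_je^{\delta|j-k|}a_j^-$. Then

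$$a_k^+\le\pi_k\le a_k^-,\qquad\pi_k\ge\ell(\ell+1),\qquad\pi_k\le e^\delta\pi_{k+1}.$$

Moreover $\pi_ku_k\ge1$. For $u_k=1/\ell$ this follows from the middle inequality. For $1/(b+1)\le u_k<1/b$ it follows from $\pi_k\ge a_k^+=b(b+1)$.

**Rounding.** Put

$$S_k=\sum_{j\le k}C(u_j),\qquad r_k=\lceil S_k\rceil-S_k\in[0,1),\qquad m_k=\lceil S_k\rceil-\lceil S_{k-1}\rceil,$$

with $S_0=r_0=0$. The total budget is $\lceil S_N\rceil$, as required. The integer $m_k=C(u_k)+r_k-r_{k-1}$ is at distance less than one from $C(u_k)\ge\ell$, so $m_k\ge\ell$.

If $C(u_k)$ is an integer, then $1/m_k=u_k$ and $r_k=r_{k-1}$. Otherwise $u_k$ lies inside a piece of $C$ with slope $-\pi_k$, and $1/m_k$ is an endpoint of that piece. In both cases

$$\frac1{m_k}-u_k=\frac{r_{k-1}-r_k}{\pi_k}.$$

For a regular $w$, set $\rho_k=w_k/\pi_k$. Then $\rho_{k+1}\le e^{2\delta}\rho_k$ and $\rho_k\le w_ku_k$. Summation by parts gives

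$$\sum_kw_k\Big(\frac1{m_k}-u_k\Big)=\sum_{k<N}r_k(\rho_{k+1}-\rho_k)-r_N\rho_N\le(e^{2\delta}-1)\sum_kw_ku_k.$$

Thus $1/m\preceq e^{2\delta}u\preceq e^{2\delta}\bar u$. □

## B PROOF FOR JOINT SCHEDULES

Rescale so that $\lambda_{\max}=1$, and use $\Gamma,F,\lambda$ from Section 5. For a menu item $a=(\eta_a,m_a)$, put $\epsilon_a=\eta_a^2/m_a$ and $T_a=(I-\eta_a\Gamma)^2+\epsilon_aF$. By (5.2), $\epsilon_aF^2\le\delta F$. The hypothesis on $\delta$ also gives $e^{2\delta}\le2$.

For $s,h\ge0$, the matrix $E(s,h)=e^{-2s\Gamma}e^{hF}$ is entrywise nonincreasing in $s$ and nondecreasing in $h$. Let $s=\sum_is_i$ and $h=\sum_ih_i$. Moving all diagonal factors to the left changes each entry of each copy of $F$ by a factor in $[e^{-2s},e^{2s}]$. Hence

$$E(s,e^{-2s}h)\le\prod_iE(s_i,h_i)\le E(s,e^{2s}h). \tag{B.1}$$

For $0\le x\le\delta$ we have $\exp(-e^{2\delta}x)\le1-x\le e^{-x}$. Together with the series bound in Lemma 2.1, this gives

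$$E(e^{2\delta}\eta_a,e^{-\delta}\epsilon_a)\le T_a\le E(\eta_a,e^{2\delta}\epsilon_a). \tag{B.2}$$

**The lower bound.** A feasible plan uses only items with $m_a\le B_1$. If it is nonempty, its total noise $\tau=\sum_k\epsilon_{a_k}$ lies in $[\eta_{\min}^2/B_1,\ B_1\eta_{\max}^2]$.

Cut the plan into $n=\lceil B_1^2\eta_{\max}/\eta_{\min}\rceil$ consecutive bins of equal noise, splitting updates proportionally where needed. Let $Y_{ia}\ge0$ be the fractional count of item $a$ in bin $i$, and put $s_i=\sum_aY_{ia}\eta_a$. The pair $(Y,\tau)$ satisfies $\sum_aY_{ia}\epsilon_a=\tau/n$ for each $i$, as well as the $q$ budget constraints. All these constraints are linear. They imply

$$s_i\le\frac\tau n\cdot\frac{B_1}{\eta_{\min}}\le\eta_{\max}\le\delta.$$

Apply the lower bound in (B.2). Then use (B.1) twice, first to split updates and then to merge the pieces within each bin. Each use costs a noise factor at most $e^{4\delta}$. The risk of the plan is therefore at least

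$$\lambda^\top E(e^{2\delta}s_n,e^{-9\delta}\tau/n)\cdots E(e^{2\delta}s_1,e^{-9\delta}\tau/n)\,v. \tag{B.3}$$

Cover the range of $\tau$ by intervals with endpoint ratio $e^{\sqrt\delta}$. On each interval, replace $\tau$ in (B.3) by the lower endpoint and minimize over the linear constraints. The objective is a nonnegative sum of exponentials of linear forms in $Y$, so the program is convex. Let $L$ be the least of these values and the risk of the empty plan. Then $L\le J^*(\mathbf B)$.

**Recovery.** If the empty plan attains $L$, we are done. Otherwise group the bins of the best solution greedily into windows in which $s=\sum s_i$ lies in $[\sqrt\delta,2\sqrt\delta]$. Discard the final remainder, whose sum is below $\sqrt\delta$. Its matrix product is at least $e^{-4\sqrt\delta}I$, so discarding it raises the value by at most $e^{4\sqrt\delta}$.

Fix a window, and let $h=\sum_{i,a}Y_{ia}\epsilon_a$ be its total noise. By (B.1), its product in the objective is at least

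$$E(e^{2\delta}s,e^{-18\sqrt\delta}h). \tag{B.4}$$

Set $\alpha=(q+6)\sqrt\delta$ and $\beta=2(q+34)\sqrt\delta$, both at most one. Modify the window's total counts as follows.

1. Multiply every count by $1+\alpha$.
2. Move a fraction $\beta$ of each count from $(\eta,m)$ to $(\eta,2m)$.
3. Keep the total step size, total noise and $q$ costs fixed while reducing to at most $q+2$ nonzero counts. This is possible by the conic Carathéodory theorem.
4. Round the counts down.

Each cost grows by at most $(1+\alpha)(1+\beta)\le e^{(3q+74)\sqrt\delta}$. The new total step size $\hat s$ and total noise $\hat h$ satisfy

$$4\sqrt\delta\ge\hat s\ge(1+\alpha)s-(q+2)\delta\ge(1+4\sqrt\delta)s\ge e^{2\delta}s,\qquad\hat h\le e^{\alpha-\beta/2}h=e^{-28\sqrt\delta}h.$$

Execute these updates in any order. By (B.2) and (B.1), their product is at most $E(\hat s,e^{10\sqrt\delta}\hat h)$, which is at most (B.4). Concatenating the windows gives a plan with risk at most $e^{4\sqrt\delta}L$. □

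## C PROOF FOR ARBITRARY SPECTRA

We combine state trimming (Ibarra & Kim, 1975) with Taylor expansions on geometric bands, as in multipole methods (Greengard & Rokhlin, 1987).

Put $x_j=\eta\lambda_j$, $x_-=\eta\lambda_{\min}$, $y_j=\lambda_jv_j$ and $|y|=\sum_jy_j$. Recursion (5.1) becomes

$$y_j^+=a_m(x_j)y_j+\frac{x_j^2}{m}(|y|+\sigma^2),\qquad a_m(x)=(1-x)^2+x^2/m.$$

On $[0,1/4]$ we have $9/16\le a_m\le1$ and $-2\le a_m'\le-1$. In particular $|y^+|\le2d(|y|+\sigma^2)$. After any update with $m\le B$, a mode with $x_j=x_-$ therefore satisfies

$$y_j\ge\vartheta|y|>0,\qquad\vartheta=x_-^2/(2dB). \tag{C.1}$$

**Future risk is smooth in the eigenvalue.** Fix the remaining batches. By backward induction, the final risk equals $\sum_j\varphi(x_j)y_j$ plus a nonnegative constant. Here $\varphi$ is a nonnegative combination of products of at most $N$ of the polynomials $a_m$. Indeed $\varphi=1$ at the end, and one backward step replaces $\varphi$ by $a_m\varphi+m^{-1}\sum_jx_j^2\varphi(x_j)$.

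For $\xi\in[x_-,1/4]$, let $\rho=(\xi-x_-+1/N)/4$. On the complex disc $|z-\xi|\le\rho$,

$$|a_m(z)|\le a_m(\xi)+2\rho+2\rho^2\le a_m(x_-)+1/N\le(1+2/N)a_m(x_-).$$

Hence $|\varphi|\le e^2\varphi(x_-)$ on that disc. By Cauchy's estimate, every coefficient of $\varphi$ in powers of $(z-\xi)/\rho$ has modulus at most $e^2\varphi(x_-)$.

Starting at $\xi=x_-$, cover $[x_-,1/4]$ by consecutive bands $[\xi,\xi+\rho/2)$. The quantity $\xi-x_-+1/N$ grows by a factor $9/8$ per band, so there are $M=O(\log(2N))$ bands.

**Signatures.** Fix an integer $Q$. The *signature* of a state consists of $\nu=\lfloor\log_2|y|\rfloor$ and, for each band and each $0\le i<Q$, the moment

$$\sum_{j:\ x_j\text{ in the band}}y_j\big((x_j-\xi)/\rho\big)^i,$$

rounded down to a multiple of $2^{\nu-Q}$.

Take two states with the same signature, each reached after at least one update, and continue both with the same batches. Their final risks differ by at most

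$$e^2\varphi(x_-)\,2^{\nu-Q}(MQ+8).$$

The term $MQ$ accounts for rounding, and the term $8$ for the two Taylor tails. By (C.1), both risks are at least $\varphi(x_-)\vartheta2^\nu$. Choose $Q=O(\log(dB/(\varepsilon x_-)))$ so that $e^2(MQ+8)2^{-Q}\le\vartheta\varepsilon/N$. The two risks are then within a factor $1+\varepsilon/N$ of each other.

**The algorithm.** Build schedules one update at a time, extending every retained prefix by every batch size that the budget allows. For each length, number of samples used and signature, retain one prefix.

Replacing a prefix by its representative preserves the samples used and multiplies the risk of any continuation by at most $1+\varepsilon/N$. Applying this at each of the $N$ updates of an optimal schedule shows that the best retained schedule $\widehat m$ satisfies $J(\widehat m)\le e^\varepsilon J^*(B)$. The table of representatives is the certificate: a verifier checks that every feasible one-step extension has a representative.

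Across prefixes of a given length, $|y|$ varies by a factor at most $B^N$, because it is multi-affine in the $1/m_k$ with nonnegative coefficients. So $\nu$ takes at most $N\log_2B+2$ values. Each rounded moment takes at most $2^{Q+1}$ values. The table therefore has at most $NB(N\log_2B+2)\,2^{MQ(Q+1)}$ entries, which gives the stated operation count. □
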